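# Minimizing Delay in a Queue Subject to Activity-Dependent Server Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, La and Martins found the supremum $\nu^*$ of the stabilizable arrival rates for a discrete-time queue whose server has an activity state that rises with work and falls with rest. They showed that a threshold policy stabilizes every smaller rate. We strengthen this result from stability to delay. We allow all history-dependent policies, and any server that is a finite controlled Markov chain satisfying a communication assumption. Arrivals are i.i.d. and bounded, and the probability of no arrival is bounded away from zero.

We show that $\nu^*$ itself is not stabilizable, and we determine the minimal mean queue size at smaller rates up to a constant that is uniform in the load. If the server is nondegenerate and all batch sizes have probability bounded away from zero, we solve the problem exactly. An optimal policy then ignores the queue size above a level $K$ that stays bounded as the load approaches capacity, and it is obtained from a finite linear program.

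In the model of Lin, La and Martins, almost every server is nondegenerate. For such a server, two linear-time recursions give the policy above $K$, and a single policy is exactly optimal at all arrival rates close to $\nu^*$. It need not be a threshold policy, although the best threshold policy is always within a constant of the optimum.

## I. Introduction

A transmitter powered by harvested energy and a human operator prone to fatigue are both servers whose speed depends on how they have been used. Lin, La and Martins [1] model such a server by an activity state, which can rise during work and fall during rest. Their main result says that no stationary policy stabilizes an arrival rate above a number $\nu^*$, and that a threshold policy on the activity state stabilizes every rate below it.

Stability does not say how long tasks wait, and stabilizing policies can differ greatly in this respect. This article studies the long-run mean queue size, which by Little's law is proportional to the mean delay. Our system has three components:

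- The **queue** holds the uncompleted tasks, which arrive in i.i.d. bounded batches.
- The **server** is a finite controlled Markov chain. The server of [1], which we call the *activity server*, is one instance. The framework also accommodates phase-type service, recharging during work, and several servers sharing the queue.
- The **scheduler** chooses the actions. It may randomize and use the entire history.

### A. Main Problems

**P-i)** Determine the smallest achievable mean queue size, with an error that does not grow with the load.

**P-ii)** Find a policy that attains this minimum exactly, by solving a finite problem whose size does not grow with the load.

### B. Motivating Example

Consider a transmitter with three battery states, in which a transmission succeeds with probabilities $1/2$, $1/4$ and $2/9$. In each epoch, work moves the battery one state toward depletion with probability $1/2$, and rest moves it one state back with probability $1/2$.

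The policy of [1] never rests while a packet waits. We will see that this policy is not delay optimal, and that its excess queue size does not vanish in heavy traffic. When the queue is long, the optimal policy starts a packet in the first and third states, but rests in the second.

### C. Preview of Results

**R-i)** Assume that the probability of no arrival is bounded away from zero. Theorem III.1 extends the converse of [1] to all policies and to the boundary rate $\nu^*$. Theorem III.2 shows that the minimal mean queue size at rate $\lambda<\nu^*$ is
$$\frac{\sigma_B^2+\sigma_*^2}{2(\nu^*-\lambda)}+O(1).$$
Here $\sigma_B^2$ is the variance of the arrivals, and $\sigma_*^2$ is the least variance rate of the departures among policies of maximal throughput.

**R-ii)** Theorem III.3, our main result, solves P-ii) for nondegenerate servers when all batch probabilities are bounded away from zero. Theorem III.4 makes the answer explicit for the activity server, and shows that almost every activity server is nondegenerate.

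### D. Related Literature

The closest work is [1]. Its sequel [2] minimizes the utilization of the server rather than the delay. Savla and Frazzoli [3] had earlier proved throughput optimality of a threshold policy in a deterministic model, and [4] surveys the area. We take from [1] the use of an auxiliary Markov decision process (MDP) and the description of its recurrent classes for the activity server.

For queues modulated by an *uncontrolled* Markov chain, the mean queue size is known up to an additive constant [5]–[8]. Lemma 3 below is the computation of [7], [8], which corrects the quadratic test function of the drift method [9] by a solution of Poisson's equation. Theorem III.2(b), which concerns a fixed rule, should be regarded as a version of those results. What we add is the converse over all policies and the exact solution.

Our systems are one-counter MDPs. Brázdil, Kučera, Novotný and Wojtczak [10] use the same linear potential as we do. They show that a policy ignoring the counter minimizes the expected time to reach zero, up to a constant. They also show that exact optimality for that objective can require knowledge of the counter however large it is.

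Exact reductions of countable MDPs to finite ones appear in [11], [12]. The main point here is to prove that the policy outside a finite set is known in advance, and that this set does not grow with the load. The semialgebraic argument for Theorem III.3(c) follows an idea of Bewley and Kohlberg [13].

**Paper Structure:** Section II gives the model and Section III states the results. Section IV develops the auxiliary MDP. Section V contains the main proofs, and Section VI concludes. Two routine lemmas are proved in the appendices.

## II. Stochastic Discrete-Time Framework

### A. State Updates and Scheduler Operation

The server has a finite state space $\mathbb Y$ and finite action sets $\mathbb A_y$. We call $z=(y,a)$ with $a\in\mathbb A_y$ a *pair*. The system state at epoch $k$ is $X_k=(Y_k,Q_k)$, where $Q_k$ is the queue size, and it lies in a set $\mathbb X\subseteq\mathbb Y\times\mathbb N$. At $x=(y,q)$ the scheduler chooses from a nonempty set $\mathbb A_x\subseteq\mathbb A_y$ of admissible actions. We write $Z_k=(Y_k,A_k)$ for the chosen pair.

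Given the past, the next server state $Y_{k+1}$ and the number $D_k\in\{0,\dots,\bar d\}$ of completed tasks have joint law $p(\cdot,\cdot\mid Z_k)$. Independently, $B_k\in\{0,\dots,b\}$ tasks arrive, and
$$Q_{k+1}=Q_k+B_k-D_k .$$
Admissible actions keep the state in $\mathbb X$. The $B_k$ are i.i.d. with mean $\lambda>0$ and variance $\sigma_B^2$.

A *path* is a sequence of states and admissible actions whose transitions have positive probability when every batch size $0,\dots,b$ does. The following holds throughout.

**Assumption 1.**

1. There is $q_0\ge1$ such that $(y,q)\in\mathbb X$ and $\mathbb A_{(y,q)}=\mathbb A_y$ for all $y$ and all $q\ge q_0$.
2. There is a path from every state of $\mathbb X$ to every other.

### B. The Activity Server

In [1], $y=(s,w)$ consists of a level $s\in\{1,\dots,n\}$ and a flag $w$, which is $\mathcal A$ (available) or $\mathcal B$ (busy). An available server may work or rest, and must rest if $q=0$. A busy server has $q\ge1$ and must work.

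- Work at level $s$ completes the task with probability $\mu_s$. The server is then available, and otherwise it is busy. Independently, the level rises by one with probability $\alpha_s$.
- Rest lowers the level by one with probability $\beta_s$.

All these parameters lie in $(0,1)$, except that $\alpha_n=\beta_1=0$. Arrivals are Bernoulli.

Assumption 1 holds with $q_0=1$. More generally, it holds with $q_0=M$ when $M$ independent activity servers share the queue and at most $q$ of them may work. Indeed, from any state the queue can be emptied and all servers rested to level 1. To reach $(y,q)$ from there, let the queue grow to $q$ plus the number of servers available in $y$. Then start all servers, let them climb to their target levels, and let the appropriate ones finish together.

### C. Policies and Their Cost

A policy $\theta$ chooses an admissible action from the history, possibly at random. Its cost from the initial state $x$, and the optimal cost, are
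$$J(\theta,x)=\limsup_{H\to\infty}\frac1H\sum_{k<H}\mathbb E^\theta_x[Q_k],\qquad J^*=\inf_{\theta,x}J(\theta,x).$$
We call $\theta$ *optimal* if $J(\theta,x)=J^*$ for every $x$.

## III. Main Results

The *auxiliary MDP* is the server alone, with every action in $\mathbb A_y$ allowed. A *rule* is a deterministic stationary policy $\phi$ for it. A rule is *unichain* if it has one recurrent class. In that case we let $\pi_\phi$ be its stationary law on pairs and, in the auxiliary MDP, define
$$\nu_\phi=\lim_{H\to\infty}\frac1H\,\mathbb E\sum_{k<H}D_k,\qquad \sigma_\phi^2=\lim_{H\to\infty}\frac1H\operatorname{Var}\sum_{k<H}D_k .$$
With $\phi$ ranging over unichain rules, put
$$\nu^*=\max_\phi\nu_\phi,\qquad \sigma_*^2=\min\{\sigma_\phi^2:\nu_\phi=\nu^*\},\qquad \varepsilon=\nu^*-\lambda .$$

Let $d(z)=\mathbb E[D_0\mid Z_0=z]$. For a function $h$ on $\mathbb Y$ or on $\mathbb X$, let $\Delta h$ be its expected one-step increment, given the state and the action. The optimality equation
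$$\max_{a\in\mathbb A_y}\,[\,d(y,a)+\Delta f(y,a)\,]=\nu^*,\qquad y\in\mathbb Y, \tag{1}$$
has a solution $f$ (see Section IV). Its *slack* is $\delta=\nu^*-d-\Delta f\ge0$. A pair is *conserving* if $\delta(z)=0$, and a rule is conserving if all its pairs are.

**Definition 1.** The server is *regular* if (1) has a solution for which every conserving rule is unichain. It is *nondegenerate* if, in addition, this solution has exactly one conserving rule, which we denote by $\phi^*$.

We fix a solution $f$, chosen as in Definition 1 when that applies.

**Theorem III.1 (Necessity).** *If $\lambda\ge\nu^*$ and $\mathbb P(B_0=0)>0$, then for every $\theta$, $x$ and $L$,*
$$\lim_{H\to\infty}\frac1H\sum_{k<H}\mathbb P_x^\theta(Q_k\le L)=0 .$$

**Theorem III.2 (Sufficiency, with delay).** *Let $\lambda<\nu^*$ and $\mathbb P(B_0=0)\ge\eta>0$.*

*(a) There is $C$, depending only on the server and $\eta$, such that*
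$$\Big|J^*-\frac{\sigma_B^2+\sigma_*^2}{2\varepsilon}\Big|\le C .$$

*(b) Let $\phi$ be unichain with $\nu_\phi=\nu^*$, let $L\ge q_0$, and let $\theta$ follow $\phi$ whenever $Q_k\ge L$. Then from every $x$ we have $\sup_k\mathbb E^\theta_x e^{\zeta Q_k}<\infty$ for some $\zeta>0$, and*
$$\Big|J(\theta,x)-\frac{\sigma_B^2+\sigma_\phi^2}{2\varepsilon}\Big|\le C,$$
*where $C$ depends only on the server, $\eta$ and $L$.*

**Theorem III.3 (Exact optimality).** *Let the server be regular and let $\eta>0$. There is $K$, depending only on the server, $b$ and $\eta$, such that (a) and (b) hold whenever $\lambda<\nu^*$ and $\mathbb P(B_0=j)\ge\eta$ for $j=0,\dots,b$.*

*(a) Every policy satisfies*
$$J(\theta,x)\ge J^*+\frac1\varepsilon\limsup_{H\to\infty}\frac1H\sum_{k<H}\mathbb P^\theta_x\big(Q_k\ge K,\ \delta(Z_k)>0\big).$$

*(b) If the server is nondegenerate, there is an optimal deterministic stationary policy that follows $\phi^*$ whenever $q\ge K$. This policy and $J^*$ are obtained from the linear program (13), which has one variable for each state with $q<K$ and each action admissible there.*

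*(c) Let the server be nondegenerate with $\nu^*<b$, and let $B_0$ be binomial with parameters $(b,\lambda/b)$. There is $\lambda_1<\nu^*$ such that a single policy of the form in (b) is optimal for all $\lambda\in(\lambda_1,\nu^*)$. Moreover, $J^*-(\sigma_B^2+\sigma_*^2)/(2\varepsilon)$ has a finite limit as $\lambda\uparrow\nu^*$.*

The typical queue size is of order $1/\varepsilon$, whereas $K$ does not depend on $\varepsilon$. For the activity server, the theorem applies at every $\lambda\in(0,\nu^*)$, and one $K$ serves any interval $[\lambda_0,\nu^*)$ with $\lambda_0>0$.

We now make these results explicit for that server. Let $\phi_s$ be the rule that starts a task exactly at the levels $1,\dots,s$. Let $\theta_s$ be the policy that follows $\phi_s$ when $q>0$. This is the threshold policy of [1] with $\tau=s+1$. Let $T_s$ be the time needed to serve one task started at level $s$ and then rest back to level $s$. Put
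$$\kappa_s=\frac{1+\alpha_s/\beta_{s+1}}{\mu_s},\qquad \omega_s=\mu_s+(1-\mu_s)\alpha_s\qquad(s<n).$$
Define $c_s$ by the backward recursion
$$c_n=\frac1{\mu_n},\qquad c_s=\frac{\mu_s\kappa_s+(1-\mu_s)\alpha_sc_{s+1}}{\omega_s}, \tag{2}$$
and define $t_1,\dots,t_{n-1}$ by the forward recursion
$$w_1=0,\qquad t_s=\mu_s(1-\nu^*\kappa_s)+\omega_sw_s,\qquad w_{s+1}=\frac{\max\{t_s,0\}}{\alpha_s(1-\mu_s)} . \tag{3}$$

**Theorem III.4 (The activity server).** *Consider an activity server with Bernoulli arrivals.*

*(a) We have $\nu^*=1/\min_sc_s$ and $\sigma_*^2=\min\{\operatorname{Var}(T_s)/c_s^3:c_s=1/\nu^*\}$. If $s^*$ attains the last minimum, then $J(\theta_{s^*},x)\le J^*+C$ for all $x$ and all $\lambda<\nu^*$, where $C$ depends only on the server.*

*(b) The server is regular. At $(1,\mathcal A)$ only work is conserving. At $(s+1,\mathcal A)$, only rest is conserving if $t_s>0$, only work if $t_s<0$, and both if $t_s=0$. Thus the server is nondegenerate if and only if no $t_s$ vanishes. This holds for Lebesgue-almost every $(\mu,\alpha,\beta)$.*

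*(c) Let the server be nondegenerate. Then $\phi^*$ is a threshold rule if and only if $\kappa_j>1/\nu^*$ for all $j<s^*$. If it is not, then for every $s$ and $x$,*
$$\liminf_{\lambda\uparrow\nu^*}\,[J(\theta_s,x)-J^*]>0 .$$

**Remark 1.** Both theorems of [1] follow. A system that is stable in their sense has a stationary law, which Theorem III.1 excludes when $\lambda\ge\nu^*$. For sufficiency, note that the chain under $\theta_s$ is irreducible. It reaches $(1,\mathcal A,0)$ if arrivals pause, and during a task started from there it can climb to any level and receive any number of arrivals. Theorem III.2(b) therefore makes it positive recurrent when $\lambda<1/c_s=\nu^*$.

**Remark 2.** In the example of Section I-B, $(c_1,c_2,c_3)=(139/30,\,59/10,\,9/2)$, so $\nu^*=2/9$ and $s^*=3$. Recursion (3) gives $t_1=1/18$ and $t_2=-1/18$. Hence $\phi^*$ starts tasks at levels 1 and 3 and rests at level 2, even though $\mu$ is decreasing.

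**Remark 3.** The sufficiency theorem of [1] accepts any maximizing threshold, but the choice can cost an arbitrarily large factor in delay. Take $n=2$, $\mu=(1/2,1/4)$ and $\alpha_1=\beta_2=\rho$. Then $c_1=c_2=4$, $\operatorname{Var}T_2=12$ and $\mathbb E T_1^2\ge1/\rho$. By Theorem III.2(b), as $\lambda\uparrow1/4$,
$$\frac{J(\theta_1,x)}{J(\theta_2,x)}\to\frac{12+\operatorname{Var}T_1}{24}\ge\frac{1/\rho-4}{24}.$$

**Corollary 1.** *A pool of independent activity servers sharing one queue is regular, and its $\nu^*$ and $\sigma_*^2$ are the sums of the individual ones. If every server is nondegenerate, so is the pool, and its rule $\phi^*$ lets each server follow its own rule from Theorem III.4(b).*

## IV. An Auxiliary MDP

### A. Rules and Their Stationary Laws

We use three standard facts about finite MDPs [14, Chs. 8–9], [15].

**F1.** Suppose that the MDP is communicating, or that all its rules are unichain. Then for any reward or cost, the average optimality equation has a solution. The constant in any solution is the optimal long-run average.

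**F2.** The stationary laws on pairs form a polytope. Each vertex is the stationary law of a recurrent class of some rule. In a communicating MDP, that rule can be changed outside the class so as to become unichain.

**F3.** For a unichain $\phi$ and a function $\psi$ on pairs, Poisson's equation $\psi+\Delta g=\pi_\phi(\psi)$ on the pairs of $\phi$ has a solution $g$. It is unique up to a constant, and is linear in $\psi$ once normalized.

By Assumption 1 the auxiliary MDP is communicating, so (1) is solvable. Also $\nu^*>0$, because some pair has $d(z)>0$ and uniformly random actions give every pair positive frequency.

For $h:\mathbb Y\to\mathbb R$, define
$$\delta_h=\nu^*-d-\Delta h,\qquad v_h(z)=\operatorname{Var}\big(D_0+h(Y_1)\mid Z_0=z\big),$$
$$\psi_h=v_h+\delta_h^2+2(\varepsilon-\delta_h)h .$$
We omit the subscript when $h=f$.

Let $f_\phi$ solve Poisson's equation for $d$ under a unichain $\phi$. The variables
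$$D_k+f_\phi(Y_{k+1})-f_\phi(Y_k)-\nu_\phi \tag{4}$$
are then bounded martingale differences. Consequently $\sigma_\phi^2=\pi_\phi(v_{f_\phi})$.

**Lemma 1.** *If $\nu_\phi=\nu^*$, then $\phi$ is conserving on its recurrent class and $\pi_\phi(v)=\sigma_\phi^2$. Moreover, there is $C$ such that every stationary law $\pi$ satisfies*
$$\pi(v)\ge\sigma_*^2-C\pi(\delta).$$

*Proof.* We have $\pi_\phi(\delta)=\nu^*-\nu_\phi$. If this is zero, $\delta$ vanishes on the recurrent class. Then $f-f_\phi$ is harmonic on that class, hence constant there, so $\pi_\phi(v)=\sigma_\phi^2$.

By F2, the inequality therefore holds at every vertex with $\pi(\delta)=0$. For large $C$ it also holds at the finitely many other vertices. It extends to the polytope by linearity. ∎

### B. Balanced Measures of the System

Let $P$ be the transition kernel of the full system. A probability $m$ on the admissible $(x,a)$ is *balanced* if
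$$\sum_{a'}m(x',a')=\sum_{x,a}m(x,a)P(x'\mid x,a),\qquad x'\in\mathbb X. \tag{5}$$
Write $J(m)=m(q)$ for its mean queue size. A balanced $m$ is stationary for the randomized policy $m(a\mid x)$. Its marginal on pairs is a stationary law of the auxiliary MDP.

For a policy and an initial state, let $m_H$ be the average of the laws of $(X_k,A_k)$ over $k<H$.

**Lemma 2.**

*(a) Every pointwise limit $m$ of a subsequence of $(m_H)$ satisfies (5). If $m_H(q)$ is bounded along the subsequence, then $m$ is balanced, the convergence is in total variation, and $J(m)\le\liminf m_H(q)$ along the subsequence.*

*(b) If $m$ is balanced and $u(X_1)-u(X_0)$ is integrable under $m$, then $m(\Delta u)=0$.*

*(c) $J^*$ is the infimum of $J(m)$ over balanced $m$. The infimum is attained if it is finite.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $m$ be balanced and $h:\mathbb Y\to\mathbb R$. Then $m(\delta_h)=\varepsilon$. If $J(m)<\infty$, then*
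$$2\varepsilon J(m)=\sigma_B^2-\varepsilon^2+m(2q\delta_h+\psi_h). \tag{6}$$

*Proof.* The increment of $V=q-h(y)$ is bounded. Its conditional mean is $\delta_h-\varepsilon$ and its conditional variance is $\sigma_B^2+v_h$. Lemma 2(b) applied to $V$ gives the first claim. If $J(m)<\infty$, it also applies to $V^2$ and gives
$$0=2m\big((q-h)(\delta_h-\varepsilon)\big)+\sigma_B^2+m(v_h)+m\big((\delta_h-\varepsilon)^2\big).$$
The last term equals $m(\delta_h^2)-\varepsilon^2$, and (6) follows. ∎

**Lemma 4.** *Let $\mathbb P(B_0=0)\ge\eta>0$. For every $L$ there is $C_L>0$, depending only on the server, $\eta$ and $L$, such that every balanced $m$ satisfies $m(q<L)\le C_L\varepsilon$.*

*Proof.* Choose $N$ with $N\nu^*\ge L+2\|f\|_\infty+1$. Construct the stationary process of $m$ from $X_0$, the arrivals, and an independent i.i.d. sequence that drives the actions and the server. Let
$$E=\{Q_0<L,\ B_0=\dots=B_{N-1}=0\}.$$
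Conditionally on $E$, the server still moves according to $p$, and fewer than $L$ tasks are completed in $N$ epochs. Hence
$$\sum_{k<N}\mathbb E[\delta(Z_k)\mid E]=N\nu^*-\mathbb E\Big[\sum_{k<N}D_k+f(Y_N)-f(Y_0)\,\Big|\,E\Big]\ge1 .$$
Since $\delta\ge0$ and $m(\delta)=\varepsilon$, we obtain $N\varepsilon\ge\mathbb P(E)\ge\eta^Nm(q<L)$. ∎

**Lemma 5.** *Let $\lambda<\nu^*$, and let $\phi$, $L$ and $\theta$ be as in Theorem III.2(b). Let $\tau$ be the first epoch with $Q_k<L$. From every initial state, $\sup_k\mathbb Ee^{\zeta Q_k}<\infty$ for some $\zeta>0$, and $\mathbb E\sum_{k<\tau}(1+Q_k)<\infty$.*

*Proof.* See Appendix B. ∎

## V. Proofs of the Main Results

In each proof, $C$ denotes a constant with only the dependence allowed in the corresponding theorem.

### A. Proof of Theorem III.1

Suppose that the limit is not zero. Then some subsequence of $(m_H)$ has a nonzero pointwise limit. By Lemma 2(a), normalizing this limit gives a balanced $m$ with $m(q\le L)>0$. Lemma 4 then gives $\varepsilon>0$, a contradiction. ∎

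### B. Proof of Theorem III.2

We begin with (b). The moment bound is in Lemma 5, and it makes $(Q_k)$ uniformly integrable. Thus $J(\theta,x)=J(m)$ for some balanced limit $m$ of $(m_H)$, and $m$ follows $\phi$ on $\{q\ge L\}$.

Take $h=f_\phi$, so that $\delta_h$ vanishes on the pairs of $\phi$. Let $g$ solve Poisson's equation for $v_h$ under $\phi$. The function
$$2q\delta_h+\psi_h+\Delta g-\sigma_\phi^2-2\varepsilon h$$
vanishes on the pairs of $\phi$ and is bounded by $C$ on $\{q<L\}$. By Lemma 4 and $m(\Delta g)=0$,
$$|m(2q\delta_h+\psi_h)-\sigma_\phi^2|\le C\varepsilon .$$
Substituting in (6) proves (b).

Choosing $\sigma_\phi^2=\sigma_*^2$ and $L=q_0$ gives the upper bound in (a). For the lower bound, let $m$ be balanced with finite mean, and apply (6) with $h=f$. Using $\delta\ge0$, $m(\delta)=\varepsilon$ and Lemma 1, we get
$$2\varepsilon J(m)\ge\sigma_B^2-\varepsilon^2+m(v)-4\varepsilon\|f\|_\infty\ge\sigma_B^2+\sigma_*^2-C\varepsilon .$$
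Lemma 2(c) completes the proof. ∎

### C. Proof of Theorem III.3

We first replace the cost $q$ by an equivalent cost $\ell$ that is exactly zero along a conserving rule (Step 1). Long excursions of the queue then cost nothing, which yields a relative value function that is bounded uniformly in the load (Steps 2 and 3). Steps 4 and 5 reduce the problem to a finite one.

**Step 1: An equivalent cost.** Restrict the auxiliary MDP to the conserving pairs and give it the cost $\psi$. By regularity and F1, there are a number $\bar\psi$, a function $g$ and a conserving rule $\phi$ such that
$$r:=\tfrac12(\psi+\Delta g-\bar\psi) \tag{7}$$
is nonnegative on conserving pairs and zero on the pairs of $\phi$. We use (7) to define $r$ on all pairs.

These objects may depend on $\varepsilon$. However, $\psi$ is uniformly bounded and $g$ solves Poisson's equation for one of finitely many rules, so $|r|\le C$ by F3.

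Every conserving rule has rate $\nu^*$. Conversely, by Lemma 1, a unichain rule of rate $\nu^*$ can be made conserving without changing its stationary law. Hence
$$\bar\psi=\min_{\phi'\text{ conserving}}\big[\sigma_{\phi'}^2+2\varepsilon\pi_{\phi'}(f)\big]=\sigma_*^2+O(\varepsilon).$$
Set
$$J_0=\frac{\sigma_B^2+\bar\psi-\varepsilon^2}{2\varepsilon},\qquad \gamma=J^*-J_0,\qquad \ell=(q-\gamma)\delta+r .$$
Theorem III.2(a) gives $|\gamma|\le C$. By Lemma 3, every balanced $m$ with finite mean satisfies
$$J(m)=J_0+\frac{m(q\delta+r)}{\varepsilon},\qquad m(\ell)=\varepsilon\,(J(m)-J^*)\ge0 . \tag{8}$$

The cost $\ell$ is zero on the pairs of $\phi$ and nonnegative on conserving pairs. Let $\delta_0$ be the least positive value of $\delta$, which exists because $m(\delta)=\varepsilon>0$. As $\gamma$ and $r$ are bounded, there is a constant $K_0\ge q_0$ such that
$$\ell\ge(q-K_0)\,\delta_0\,\mathbf 1\{\delta>0\}\qquad\text{whenever } q\ge K_0 . \tag{9}$$

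**Step 2: Returning at bounded cost.** Fix a target state $x$ with $q<K_0$. By Assumption 1, every state with $q<q_0$ is joined to $x$ by a path of length between 1 and $N$ and of probability at least $p_0>0$. Only finitely many endpoints occur, so $N$ and $p_0$ depend only on the server, $b$ and $\eta$.

Consider the following *return strategy*. Follow $\phi$ until $q<q_0$, and then attempt the path to $x$. Stop if the path is completed, and start over at the first deviation from it.

The expected number of attempts is at most $1/p_0$. Each attempt lasts at most $N$ epochs, during which $q\le q_0+Nb$ and so $|\ell|\le C$. Outside the attempts, $\ell=0$. The expected total $\ell$-cost of the strategy is therefore at most a constant $C_1\ge0$, *whatever the initial state and the load*. By Lemma 5, the expected sum of $1+Q_k$ until it stops is finite.

**Step 3: A bounded relative value function.** Let $u_0=0$ and
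$$u_{j+1}(x)=\min\Big\{0,\ \min_{a\in\mathbb A_x}\Big[\ell(x,a)+\sum_{x'}P(x'\mid x,a)u_j(x')\Big]\Big\}. \tag{10}$$
Thus $u_j(x)$ is the least expected $\ell$-cost for a scheduler that may stop at any time and must stop by epoch $j$. It is nonincreasing in $j$. We claim that $u_j\ge-C_1$.

First let $x$ have $q<K_0$. Run a strategy attaining $u_j(x)$ and, when it stops, run the return strategy to $x$. The result is an excursion from $x$ to $x$ of length at least one. The first part can end in only finitely many states, so the expected sum of $1+Q_k$ over the excursion is finite.

The excursion starts and ends at the same state, so its expected visit counts satisfy (5). After normalization they form a balanced measure with finite mean. By (8), the expected $\ell$-cost of the excursion is nonnegative. Hence $u_j(x)+C_1\ge0$.

At states with $q\ge K_0$ we have $\ell\ge0$, and the claim follows from (10) by induction on $j$.

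The limit $u=\lim_j u_j$ therefore takes values in $[-C_1,0]$. By (10) it satisfies $\ell+\Delta u\ge0$ everywhere. Put $K_1=K_0+\lceil(C_1+1)/\delta_0\rceil$. Since $\Delta u\ge-C_1$, (9) improves the last inequality to
$$\ell+\Delta u\ge\mathbf 1\{q\ge K_1,\ \delta>0\}. \tag{11}$$
Integrate (11) against a balanced $m$ with finite mean. By (8) and Lemma 2(b),
$$J(m)\ge J^*+\varepsilon^{-1}m(q\ge K_1,\ \delta>0). \tag{12}$$

To prove (a), we may assume $J(\theta,x)<\infty$. Choose a subsequence along which the limit superior in (a) is attained and $m_H$ converges. Lemma 2(a) and (12) give (a), for any $K\ge K_1$.

**Step 4: The finite linear program.** From now on the server is nondegenerate, so $\phi=\phi^*$. Normalize $f$ by $\pi_{\phi^*}(f)=0$. Then $\bar\psi=\sigma_*^2$, and $r$ is affine in $\varepsilon$.

Choose $K\ge K_1+\max\{b,\bar d\}$ so large that every state with $q<q_0$ is joined to every state with $q<K_1$ by a path inside $F=\{q<K\}$. For $x\in F$, let $\hat P(\cdot\mid x,a)$ be the law of the next state visited in $F$ when $\phi^*$ is followed outside $F$. This is a probability by Lemma 5. Consider the program
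$$\begin{aligned}
\text{minimize}\quad&\sum_{x\in F,\,a}\xi(x,a)\,(q\delta+r)(x,a)\\
\text{subject to}\quad&\sum_{a'}\xi(x',a')=\sum_{x\in F,\,a}\xi(x,a)\hat P(x'\mid x,a),\quad x'\in F,\\
&\sum_{x\in F,\,a}\xi(x,a)\,\delta(y,a)=1,\qquad \xi\ge0 .
\end{aligned} \tag{13}$$
We claim that its value is $\gamma$, so that $J^*$ equals $J_0$ plus the value of (13).

Let $m$ attain $J^*$. By (12), it follows $\phi^*$ outside $F$, so $\delta$ and $r$ vanish on its support there. The restriction of $m$ to $F$ is invariant for the chain observed on $F$. Hence $\xi=m|_F/\varepsilon$ is feasible, and its objective value is $\gamma$ by (8).

Conversely, let $\xi\ge0$ be a nonzero solution of the balance equations in (13). Extend it outside $F$ by the expected visit counts of the excursions under $\phi^*$. The extension satisfies (5), and has finite mass and finite mean by Lemma 5. By Lemma 3 its mass is $\xi(\delta)/\varepsilon$, so in particular $\xi(\delta)>0$. If $\xi(\delta)=1$, then $\varepsilon$ times the extension is a balanced $m$, and the objective value is $J(m)-J_0\ge\gamma$. This proves the claim.

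By F2 applied to $\hat P$, some optimal $\xi$ is carried by a single recurrent class of a deterministic policy on $F$. Its normalized extension $m^*$ is the stationary law of a deterministic policy on a closed communicating class $\mathbb C\subseteq\mathbb X$, and $J(m^*)=J^*$. Since $m^*(\delta)>0$, (12) shows that $\mathbb C$ contains a state with $q<K_1$. Therefore every state is joined to $\mathbb C$ by a path that follows $\phi^*$ outside $F$: first descend to $\{q<q_0\}$, and then use the choice of $K$.

Let $\theta^*$ act as $m^*$ on $\mathbb C$. Elsewhere, let it take the first action of a shortest such path. Then $\theta^*$ follows $\phi^*$ outside $F$. By Lemma 5 it visits the finite set $F$ infinitely often, so it enters $\mathbb C$ almost surely. Hence $m^*$ is its only stationary law. Uniform integrability, again from Lemma 5, gives $J(\theta^*,x)=J^*$ for every $x$. This proves (b).

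**Step 5: One policy for all high loads.** For binomial arrivals, one $\eta$, and hence one $K$, serves all $\lambda\in[\nu^*/2,\nu^*)$.

Group the queue sizes from $K$ upward into blocks of length $\max\{b,\bar d\}$. Under $\phi^*$ the system is then a quasi-birth-and-death process, whose block transition matrices $A_{-1},A_0,A_1$ are polynomial in $\lambda$. Its matrix $G$ of first-passage probabilities to the next lower block is the minimal nonnegative solution of [16]
$$G=A_{-1}+A_0G+A_1G^2 .$$
The entries of $\hat P$ are polynomials in $\lambda$ and the entries of $G$.

By the Tarski–Seidenberg theorem [17], any set defined from polynomial inequalities by logical operations and quantifiers is semialgebraic. Thus $G$, $\hat P$ and the value $\gamma$ of (13) are semialgebraic functions of $\lambda$. Likewise, for each of the finitely many recurrent classes of deterministic policies on $F$, the set of $\lambda$ at which that class carries an optimal solution is semialgebraic. It is therefore a finite union of points and intervals.

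These sets cover $[\nu^*/2,\nu^*)$, so one of them contains an interval $(\lambda_1,\nu^*)$. The policy $\theta^*$ depends only on the class and on which transitions are possible, so it can be taken to be the same throughout this interval.

Finally, $\gamma$ is bounded and semialgebraic, hence monotone near $\nu^*$, and so has a limit there. Since $J^*-(\sigma_B^2+\sigma_*^2)/(2\varepsilon)=\gamma-\varepsilon/2$, part (c) follows. ∎

### D. Proof of Theorem III.4

We use the following observation.

**F4.** Every rule that works at $(1,\mathcal A)$ is unichain. Indeed, with positive probability, during $2n$ epochs every rest lowers the level, no task is completed, and every epoch of work below level $n$ raises the level. The server is then at $(n,\mathcal B)$.

*Part (a).* Under $\phi_s$, the recurrent class consists of the states with level at least $s$. The return time to $(s,\mathcal A)$ is $T_s$, and each cycle completes exactly one task. Conditioning on the first epoch gives
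$$T_s\overset{d}{=}1+I\,R+(1-D)\,T'_{s+I}.$$
Here $I$ and $D$ are Bernoulli with means $\alpha_s$ and $\mu_s$, $R$ is geometric with mean $1/\beta_{s+1}$, $T'_j$ is a copy of $T_j$, and all are independent. The term $IR$ is absent when $s=n$.

Taking means gives (2), so $\mathbb ET_s=c_s$ and $\nu_{\phi_s}=1/c_s$. Over one cycle, the martingale differences (4) sum to $1-T_s/c_s$, and their conditional variances have expected sum $c_s\sigma^2_{\phi_s}$. Therefore $\sigma_{\phi_s}^2=\operatorname{Var}(T_s)/c_s^3$.

As observed in [1], these are the only recurrent classes with positive rate. To see this, let $s$ be the highest level at which such a class starts a task. All states with level at least $s$ are reachable from $(s,\mathcal A)$. The rule agrees with $\phi_s$ on these states, and they form a closed set.

This gives the formulas for $\nu^*$ and $\sigma_*^2$. Since $\nu^*<1$, Theorem III.2 applies at every $\lambda<\nu^*$ with $\eta=1-\nu^*$ and $L=1$, which completes (a).

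*Part (b).* Let $f$ be any solution of (1), and put $f_s=f(s,\mathcal A)$. Let $w_s$ and $e_s$ be the slacks of work and of rest at $(s,\mathcal A)$. We will see that these $w_s$ satisfy (3).

Work has the same transition law at $(s,\mathcal A)$ as at $(s,\mathcal B)$, where its slack is zero. Hence
$$w_s=f_s-f(s,\mathcal B),\qquad e_1=\nu^*,\qquad e_s=\nu^*+\beta_s(f_s-f_{s-1})\quad(s>1).$$
Also $\min\{w_s,e_s\}=0$. In particular $w_1=0$ and only work is conserving at $(1,\mathcal A)$, so the server is regular by F4.

For $s<n$, equation (1) at $(s,\mathcal B)$ reads
$$\nu^*+f_s-w_s=\mu_s+(1-\alpha_s)\big[f_s-(1-\mu_s)w_s\big]+\alpha_s\big[f_{s+1}-(1-\mu_s)w_{s+1}\big].$$
Substituting $f_{s+1}-f_s=(e_{s+1}-\nu^*)/\beta_{s+1}$ turns this into
$$\alpha_s\Big[(1-\mu_s)w_{s+1}-\frac{e_{s+1}}{\beta_{s+1}}\Big]=\mu_s(1-\nu^*\kappa_s)+\omega_sw_s .$$
Together with $\min\{w_{s+1},e_{s+1}\}=0$, this proves (3) and the description of the conserving actions.

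It remains to show that the $t_j$ are almost everywhere nonzero. For $s<s'$, the number $c_s$ is strictly decreasing in $\beta_{s+1}$, while $c_{s'}$ does not involve $\beta_{s+1}$. By Fubini's theorem, $c$ has a unique minimizer for almost all parameters. Consider the parameters for which this minimizer is a given level $s$.

- Suppose that $t_j\le0$ for some $j\ge s$, and take the largest such $j$. Then $\phi_{j+1}$ is conserving on its recurrent class, so $c_{j+1}=c_s$. This contradicts uniqueness.
- For $j<s$, neither $\nu^*=1/c_s$ nor $w_j$ involves $\beta_{j+1}$. Thus $t_j$ is strictly increasing in $\beta_{j+1}$, and vanishes only on a null set.

*Part (c).* By Lemma 1, $\phi^*$ agrees with $\phi_{s^*}$ at all levels from $s^*$ upward. So $\phi^*$ is a threshold rule exactly when $t_j<0$ for all $j<s^*$. By induction in (3), this is equivalent to $\nu^*\kappa_j>1$ for all $j<s^*$.

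Suppose that $\phi^*$ is not a threshold rule, and fix $s$. Then $\phi_s$ is nonconserving at some server state $y$. We need only consider rates $\lambda$ with $J(\theta_s,x)<\infty$. At such a rate, Lemma 2(a) gives a balanced $m$ that follows $\theta_s$ and has $J(m)\le J(\theta_s,x)$.

The drift of $q-f_{\phi_s}$ is bounded, and equals $\lambda-1/c_s$ when $q>0$. By Lemma 2(b),
$$|\lambda-1/c_s|\le C\,m(q=0).$$
For $\lambda$ close to $\nu^*$ the left side is at least $\varepsilon$, so $m(q=0)\ge\varepsilon/C$.

By the irreducibility noted in Remark 1, each state with $q=0$ leads to $(y,K)$ under $\theta_s$ along a fixed path. The probability of this path is bounded below for $\lambda\in[\nu^*/2,\nu^*)$. Stationarity then shows that $m$ gives the state $(y,K)$ mass at least $\varepsilon/C'$, with $C'$ independent of $\lambda$. Now (12) yields $J(m)-J^*\ge1/C'$. ∎

### E. Proof of Corollary 1

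The sum of the individual solutions of (1) solves the optimality equation of the pool, with the sum of the individual rates as its constant. By F1 this constant is $\nu^*$. The functions $\delta$ and $v$ are additive over the servers, so a joint pair is conserving exactly when each component is. The argument of F4, applied to all servers at once, gives regularity. The claim about nondegeneracy follows.

If a stationary law of the pool has zero mean slack, so does each of its marginals. By Lemma 1, $\sigma_*^2$ is therefore at least the sum of the individual values. The product of the best threshold rules is unichain, again by the argument of F4, and attains this sum. ∎

## VI. Conclusion

For finite controlled servers satisfying Assumption 1, we determined the minimal mean queue size up to a constant that is uniform in the load, provided the probability of no arrival is bounded away from zero. For nondegenerate servers with all batch probabilities bounded away from zero, we reduced exact delay minimization to a linear program whose size stays bounded up to capacity. For almost every activity server, the optimal action at long queues is read off from (2) and (3).

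We do not determine how an exactly optimal policy chooses among several conserving actions, so the exact solution for degenerate servers remains open. We have also made no attempt to control how $K$ grows with the number of server states.

## Appendix A: Proof of Lemma 2

(a) The measure $m_H$ satisfies each equation in (5) up to an error of at most $1/H$. Jumps are bounded, so each equation has finitely many terms and passes to the limit. Bounded means give tightness, so the limit has mass one and the convergence is in total variation. The inequality is Fatou's lemma.

(b) Let $u^R$ be $u$ truncated to $[-R,R]$. Since $X_0$ and $X_1$ have the same law, $u^R(X_1)-u^R(X_0)$ has mean zero. It is dominated by $|u(X_1)-u(X_0)|$, so we may let $R\to\infty$.

(c) Part (a) gives $J^*\ge\inf_mJ(m)$. Conversely, a balanced $m$ with finite mean is a mixture of the stationary laws of positive recurrent classes of the policy $m(a\mid x)$. One of these laws has mean at most $J(m)$. By the $L^1$ ergodic theorem, this mean is the cost of the policy from any state of that class. Hence $J^*\le J(m)$. The argument of (a), applied to a minimizing sequence of balanced measures, shows that a finite infimum is attained. ∎

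## Appendix B: Proof of Lemma 5

The increments of $V_k=Q_k-f_\phi(Y_k)$ are bounded, and their conditional mean is $-\varepsilon$ when $Q_k\ge L$. So for small $\zeta>0$ there is $\varrho<1$ such that $U_k=e^{\zeta V_k}$ satisfies
$$\mathbb E[U_{k+1}\mid\text{history up to }k]\le\varrho\,U_k\qquad\text{on }\{Q_k\ge L\}.$$
On $\{Q_k<L\}$, the variable $U_{k+1}$ is bounded by a constant. It follows that $\sup_k\mathbb EU_k<\infty$ and $\mathbb E[U_k;\,k<\tau]\le\varrho^kU_0$. Both $e^{\zeta Q_k}$ and $1+Q_k$ are at most a constant multiple of $U_k$, which gives the two claims. ∎

## References

[1] M. Lin, R. J. La, and N. C. Martins, "Stabilizing a queue subject to activity-dependent server performance," arXiv:1903.00135, 2019.

[2] M. Lin, N. C. Martins, and R. J. La, "Queueing subject to action-dependent server performance: Utilization rate reduction," arXiv:2002.08514, 2020.

[3] K. Savla and E. Frazzoli, "Maximally stabilizing task release control policy for a dynamical queue," arXiv:0909.3651, 2009.

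[4] V. Jog, R. J. La, M. Lin, and N. C. Martins, "Channels, remote estimation and queueing systems with a utilization-dependent component: A unifying survey of recent results," arXiv:1905.04362, 2019.

[5] G. Falin and A. Falin, "Heavy traffic analysis of M/G/1 type queueing systems with Markov-modulated arrivals," *TOP*, vol. 7, 1999.

[6] M. Dimitrov, "Single-server queueing system with Markov-modulated arrivals and service times," *Pliska Stud. Math. Bulgar.*, vol. 20, 2011.

[7] I. Grosof, Y. Hong, M. Harchol-Balter, and A. Scheller-Wolf, "The RESET and MARC techniques, with application to multiserver-job analysis," *Performance Evaluation*, vol. 162, 2023.

[8] I. Grosof, Y. Hong, and M. Harchol-Balter, "Analysis of Markovian arrivals and service with applications to intermittent overload," arXiv:2405.04102, 2024.

[9] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, vol. 72, 2012.

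[10] T. Brázdil, A. Kučera, P. Novotný, and D. Wojtczak, "Minimizing expected termination time in one-counter Markov decision processes," arXiv:1205.1473, 2012.

[11] A. Leizarowitz and A. Shwartz, "Exact finite approximations of average-cost countable Markov decision processes," arXiv:0711.2185, 2007.

[12] E. Feinberg and X. Zhang, "Optimal switching on and off the entire service capacity of a parallel queue," arXiv:1308.0039, 2013.

[13] T. Bewley and E. Kohlberg, "The asymptotic theory of stochastic games," *Mathematics of Operations Research*, vol. 1, 1976.

[14] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[15] C. Derman, *Finite State Markovian Decision Processes*. Academic Press, 1970.

[16] G. Latouche and V. Ramaswami, *Introduction to Matrix Analytic Methods in Stochastic Modeling*. SIAM, 1999.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
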